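# Adaptive Overfitting of Pessimistic Actor-Critic in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic actor-critic methods fit all of their critics on one offline dataset, and their guarantees for general function classes deteriorate as the number of iterations grows. We show that the algorithms themselves deteriorate. For pessimistic soft policy iteration (PSPI), we determine the worst-case suboptimality up to constants, jointly in the sample size, the size of the critic class and all three hyperparameters, at constant horizon and coverage. The published $n^{-1/5}$ rate is exact for the published tuning, the best tuning achieves exactly $n^{-1/4}$, and running too long causes constant suboptimality. A better online learner does not help. Every generic state-wise actor with small average regret $\rho$ has suboptimality $\Omega(\min\{1,\rho^{-1}\sqrt{\log|\mathcal F|/n}\})$, however the critic penalizes Bellman error. The lower bounds hold with exact critic optimization, a covered optimal policy, and realizability and completeness for all policies up to error $1/n$.

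## 1 Introduction

An offline reinforcement learning (RL) agent has one dataset with which to evaluate every policy it considers. When it improves its policy iteratively, each policy is evaluated on the samples that were used to build it. This paper studies the cost of that reuse.

A standard way to learn without full data coverage is to pair a pessimistic critic with a no-regret actor [1–6]. Xie et al. [1] give two algorithms for a general critic class $\mathcal F$. The first maximizes a pessimistic value over a given policy class and has rate $n^{-1/2}$. The second, PSPI, runs $T$ rounds of exponential weights and needs only an optimization oracle. Its analysis takes a union bound over the roughly $|\mathcal F|^T$ policies the actor could produce, which leads to the rate $n^{-1/5}$. Nguyen-Tang and Arora [4] sharpen the analysis of the regularized critic. Their bound retains the size of the induced policy class, and counting that class in the same way gives $n^{-1/4}$.

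There are reasons to suspect the union bound. Xie et al. regard it as conservative, and for linear classes its cost disappears up to logarithms [1, 2]. The actor never sees the data, and it moves in small steps. The critic works against the actor, so it might be expected to undo any lucky fit to the sample. To our knowledge, no previous result decides whether running a pessimistic actor-critic for longer can make it overfit.

We show that it can, by as much as the union bound allows. Write $L$ for $\log|\mathcal F|$. Our first result is that an actor with average regret $\rho$ can be made to amplify sampling noise by a factor of $1/\rho$. Hence its online regret and its offline suboptimality cannot both be $o((L/n)^{1/4})$. Our second result is that PSPI with step size $\eta$ and regularization $\lambda$ has worst-case suboptimality
$$
\Theta\Big(\min\Big\{1,\ \frac1{\eta T}+\eta+\frac1\lambda+\lambda\min\{T,\eta^2T^2\}\frac Ln\Big\}\Big).
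$$
Thus no improved analysis or tuning of PSPI closes the statistical gap between the two algorithms of [1].

## 2 Preliminaries

**Markov Decision Processes.** We consider finite MDPs $(\mathcal S,\mathcal A,P,R,\gamma,s_0)$. A policy $\pi$ has return $J(\pi)$, action-value function $Q^\pi$ and normalized discounted occupancy $d_\pi$. We write $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$ and $(\mathcal T^\pi f)(s,a)=R(s,a)+\gamma\mathbb E_{s'\sim P(\cdot|s,a)}f(s',\pi)$.

To isolate the effect of data reuse, we fix $\mathcal A=\{-1,+1\}$ and $\gamma=1/2$. Rewards lie in $[-1,1]$ and critics in $[-2,2]$. Adding $1$ to rewards and $2$ to critics recovers the nonnegative convention of [1] and changes no iterate.

**Offline RL.** The dataset $\mathcal D$ has $n$ i.i.d. tuples $(s,a,r,s')$ with $(s,a)\sim\mu$, $r=R(s,a)$ and $s'\sim P(\cdot|s,a)$. Following [1, 7], define
$$
\mathcal L(f',f,\pi)=\frac1{|\mathcal D|}\sum_{\mathcal D}\big(f'(s,a)-r-\gamma f(s',\pi)\big)^2,\qquad
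\mathcal E(f,\pi)=\mathcal L(f,f,\pi)-\min_{f'\in\mathcal F}\mathcal L(f',f,\pi).
$$

**Function Approximation.** An *instance* consists of an MDP, a distribution $\mu$, and a finite list $\mathcal F$ of critics with $\log|\mathcal F|\le L$, subject to two assumptions.

**Assumption 1 (Realizability and Completeness).** For every stationary policy $\pi$ and every $f\in\mathcal F$, both $Q^\pi$ and $\mathcal T^\pi f$ are within $1/n$ of $\mathcal F$ in supremum norm.

**Assumption 2 (Coverage).** Some optimal policy $\pi^\star$ satisfies $d_{\pi^\star}\le3\mu$.

These imply the assumptions of [1] with squared approximation errors $O(n^{-2})$ and no off-support error. For an algorithm with output $\bar\pi$, let
$$
\mathrm{Sub}=\sup_{\text{instances}}\ \mathbb E\big[J(\pi^\star)-J(\bar\pi)\big].
$$
Throughout, for a sufficiently large absolute constant $C_0$, we assume
$$
C_0\log^2(2nT)\le L\le n,\qquad T\le n^2/L. \tag{1}
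$$
In particular, $n$ is large. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

**State-wise actors.** We describe a policy by its mean action $b(s)\in[-1,1]$. The *slope* of a critic is $\Delta_f(s)=\frac12\big(f(s,+1)-f(s,-1)\big)$.

**Definition 1.** An *actor* is a sequence of maps $\mathsf A_t:[-2,2]^{t-1}\to[-1,1]$ for $t\le T$. It has *regret $\rho$* if, for all inputs $\Delta_1,\dots,\Delta_T$ and both actions $a$,
$$
\sum_{t=1}^T(a-b_t)\Delta_t\le\rho T,\qquad\text{where } b_t=\mathsf A_t(\Delta_1,\dots,\Delta_{t-1}). \tag{2}
$$
It is *generic* if its $T$ outputs are distinct along at least one sequence of nonzero inputs in $[-1,1]$.

No continuity or monotonicity is required. Any actor becomes generic after an arbitrarily small change to its outputs.

## 3 Lower Bounds for General No-Regret Actors

We study the following template. The *penalty* $\psi:[0,\infty)\to[0,\infty]$ is any nondecreasing function with $\psi(0)=0$.

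> **Algorithm 1: Pessimistic actor-critic**
>
> For $t=1,\dots,T$:
> 1. Let $\pi_t$ have mean action $b_t(s)=\mathsf A_t(\Delta_{f_1}(s),\dots,\Delta_{f_{t-1}}(s))$ at each state $s$.
> 2. Let $f_t$ minimize $f(s_0,\pi_t)+\psi(\mathcal E(f,\pi_t))$ over $\mathcal F$. Break ties by smaller $\mathcal E$, then by position in the list.
>
> Output the trajectory-level uniform mixture $\bar\pi$ of $\pi_1,\dots,\pi_T$.

The choice $\psi(u)=\lambda u$ gives the regularized critic. A penalty that jumps from $0$ to $\infty$ gives the version-space critic.

**Theorem 1.** There is an absolute constant $c>0$ such that, for every generic actor with regret $\rho$ and every penalty $\psi$, Algorithm 1 satisfies
$$
\mathrm{Sub}\ \ge\ c\,\min\Big\{1,\ \frac1\rho\sqrt{\frac Ln}\Big\}-\rho .
$$

**Optimization versus generalization.** The usual reduction to online learning bounds suboptimality by the actor's regret plus a critic error. Theorem 1 shows that the two cannot be made small independently.

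**Corollary 1.** Under the conditions of Theorem 1, $\max\{\rho,\mathrm{Sub}\}\gtrsim(L/n)^{1/4}$. If $\rho\le\min\{\sqrt{L/n},c/2\}$, then $\mathrm{Sub}\ge c/2$.

An actor accurate enough for that reduction to give the $n^{-1/2}$ rate therefore has constant worst-case suboptimality. Theorem 2 below shows that Theorem 1 is tight whenever $\rho$ is a small enough multiple of $(L/n)^{1/4}$, or smaller.

**Comparison with adaptive data analysis.** An analyst who asks $k$ adaptive questions can overfit by order $\sqrt{k/n}$ by aggregating weakly correlated random functions [8, 9]; see also [10]. We use this idea, together with the integration over a random bias that underlies fingerprinting arguments [11]. The difficulty here is that we control neither side of the interaction. The actor is arbitrary, and the critic minimizes a prescribed objective over a fixed class that contains the truth.

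Overfitting lower bounds for full-batch gradient descent [12, 13] are similar in purpose. Like them, we tailor the instance to the algorithm, and like [13], we use the iterate as memory.

**Comparison with Li et al. [5].** Their hardness result concerns parametric actors that couple different states, and it holds with infinite data. Theorem 1 concerns state-wise actors, which avoid that obstacle, and it is a finite-sample effect.

*Proof sketch of Theorem 1.* Appendix B gives the full proof, which has three parts.

1. In each round, $e^{\Omega(L)}$ critics fit the data equally well and assign random slopes to a set of next states. A fixed ordering of the class selects one whose slopes have bias $\beta\asymp\sqrt{L/n}$ on the sampled next states.
2. An actor with regret $\rho$ must switch actions as the bias of its input crosses an interval of width $O(\rho)$. Its average sensitivity on that interval is therefore $\Omega(1/\rho)$. Its policy on the sample differs from its policy on fresh states by $\alpha\asymp\min\{1,\beta/\rho\}$.
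3. The true $Q^{\pi_t}$ now has empirical Bellman error at least $\alpha^2$. A strong penalty rejects it in favor of a critic that overvalues a bad action. A weak penalty tolerates real errors of size $\alpha$, and fails on a simpler instance. ∎

## 4 Exact Rates — Pessimistic Soft Policy Iteration

PSPI [1] is Algorithm 1 with
$$
\psi(u)=\lambda u,\qquad \mathsf A_t(\Delta_1,\dots,\Delta_{t-1})=\tanh\Big(\eta\sum_{\tau<t}\Delta_\tau\Big).
$$
This actor is generic, as the constant input $1$ shows. It has regret $\rho=\frac1{\eta T}+2\eta$, because the potential $\eta^{-1}\log\cosh(\eta S)$ is at least $|S|-1/\eta$, has derivative $\tanh(\eta S)$, and has second derivative at most $\eta$.

### 4.1 Analysis of PSPI

**Theorem 2.** For all $\eta,\lambda>0$, and however ties are broken, PSPI satisfies
$$
\mathrm{Sub}\ \asymp\ \min\Big\{1,\ \underbrace{\frac1{\eta T}+\eta}_{\text{optimization}}+\underbrace{\frac1\lambda}_{\text{pessimism}}+\underbrace{\lambda\min\{T,\eta^2T^2\}\frac Ln}_{\text{overfitting}}\Big\}.
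$$

The upper bound with $T$ in the last term is essentially known [1, 4]. The lower bound and the improvement to $\eta^2T^2$ are the new parts.

**Dependence on $T$.** Theorem 4.1 of [1] takes $\eta\asymp T^{-1/2}$ and $\lambda\asymp(n/(TL))^{2/3}$. Substituting these values shows that its bound is tight for each $T$.

**Corollary 2 (Published tuning).** With this tuning,
$$
\mathrm{Sub}\asymp\min\{1,\ T^{-1/2}+(TL/n)^{1/3}\}.
$$
The best $T$ gives $(L/n)^{1/5}$, and $T\ge n/L$ gives constant suboptimality.

**Other tunings.** Put $B=\min\{\sqrt T,\eta T\}$. The sum in Theorem 2 is at least $1/B+2B\sqrt{L/n}$, which gives the following.

**Corollary 3 (Best tuning).** The infimum of $\mathrm{Sub}$ over $\eta$, $\lambda$ and $T$ satisfying (1) is $\asymp(L/n)^{1/4}$. It is attained, up to constants, at $T\asymp\sqrt{n/L}$ and $\lambda\asymp1/\eta\asymp\sqrt T$.

**Comparison with the information-theoretic algorithm.** In each of our hard instances, a covered optimal policy is greedy for some critic, with ties resolved toward $+1$. By Theorem 3.1 of [1], maximizing the pessimistic value over these at most $|\mathcal F|$ greedy policies has suboptimality $O(\sqrt{L/n})$ on them.

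**The role of data reuse.** Showing each critic only part of the data beats every tuning in Corollary 3.

**Corollary 4 (Sample splitting).** Let $K=\lfloor(n/L)^{1/3}\rfloor$, and split the data into $K$ folds of size $\lfloor n/K\rfloor$. Run PSPI with $T=K^2$ and $\lambda=1/\eta=K$, moving to a new fold every $K$ rounds. Then $\mathrm{Sub}\lesssim(L/n)^{1/3}$.

*Proof sketch of Theorem 2.* The construction for Theorem 1 gives $Q^{\pi_t}$ an empirical Bellman error of order $\min\{1,B^2L/n\}$. A critic can then overvalue an uncovered action by $\lambda$ times this amount and still be preferred to the truth. A small perturbation makes every minimizer unique. Three small instances supply the other terms. The upper bound uses the better of a union bound and a contraction inequality. Appendices A and C give the details. ∎

## 5 Conclusions

The growth of the implicit policy class in pessimistic actor-critic is a real statistical cost. The sensitivity that lets an actor detect small advantages also lets it accumulate small dependencies on the sample. For PSPI, this determines the worst-case rate for every tuning in the range (1).

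These are lower bounds for algorithms and do not bound the minimax rate. The hard classes depend on the algorithm, and the data include states unreachable from $s_0$, as the model of [1] permits. We have not determined the dependence on horizon, coverage or the number of actions. It also remains open whether data from a behavior policy can produce the same effect.

# Appendix

## A Estimating Bellman Error under Data Reuse

We use the contraction inequality [14, Theorem 4.12]. If $\Phi$ is convex and increasing, each $\varphi_i$ is 1-Lipschitz with $\varphi_i(0)=0$, and the $\epsilon_i$ are independent uniform signs, then for bounded $Y\subset\mathbb R^n$,
$$
\mathbb E\,\Phi\Big(\tfrac12\sup_{y\in Y}\Big|\sum_i\epsilon_i\varphi_i(y_i)\Big|\Big)\le\mathbb E\,\Phi\Big(\sup_{y\in Y}\Big|\sum_i\epsilon_iy_i\Big|\Big).
$$

**Lemma 1.** Let $\Pi$ and $D$ be given by either of the following.

- (a) $\Pi$ is the set of policies a fixed actor can produce in $T$ rounds, and $D=T$.
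- (b) $\Pi$ consists of the policies $b=\tanh(u_0+u)$ with $u\in B\cdot\mathrm{conv}\{\pm\Delta_f:f\in\mathcal F\}$, where the function $u_0$ and the number $B\ge1$ are fixed, and $D=B^2$.

For a dataset of size $n'\le n$, there is $\varepsilon\asymp DL/n'$ such that, with probability at least $1-e^{-L}$, all $\pi\in\Pi$ and $f\in\mathcal F$ satisfy
$$
\tfrac12\|f-\mathcal T^\pi f\|_{2,\mu}^2-\varepsilon\ \le\ \mathcal E(f,\pi)\ \le\ \tfrac32\|f-\mathcal T^\pi f\|_{2,\mu}^2+\varepsilon .
$$

*Proof.* All norms are in $L_2(\mu)$. Fix $f,f'$ and put
$$
Z_\pi=(f-f')(s,a)\cdot\big((f+f')(s,a)-2r-f(s',\pi)\big).
$$
Its empirical mean is $\mathcal L(f,f,\pi)-\mathcal L(f',f,\pi)$, and its mean is $\|f-\mathcal T^\pi f\|^2-\|f'-\mathcal T^\pi f\|^2$. We claim that, with the stated probability, for all $f,f',\pi$,
$$
|(\mathbb E_{\mathcal D}-\mathbb E)Z_\pi|\le\tfrac14\|f-f'\|^2+O(DL/n'). \tag{3}
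$$
Since $|Z_\pi|\le8|f-f'|\le32$, Bernstein's inequality gives deviation $\frac18\|f-f'\|^2+O(x/n')$ for a single triple, except with probability $2e^{-x}$. In case (a), $|\Pi|\le T|\mathcal F|^T$, and a union bound proves (3).

In case (b), apply this bound to the policy $\pi_0$ with $u=0$. The remainder is
$$
Z_{\pi_0}-Z_\pi=W\cdot\big(\tanh(u_0+u)-\tanh u_0\big)(s'),\qquad W=(f-f')(s,a)\,\Delta_f(s').
$$
For each sample, this is a 1-Lipschitz function of $Wu(s')$ that vanishes at zero. Let $H=n'\sup_\pi|(\mathbb E_{\mathcal D}-\mathbb E)(Z_{\pi_0}-Z_\pi)|$. Apply symmetrization and contraction, and note that a linear function on a convex hull is maximized at a vertex. For $0<x\le1/(64B)$ this gives
$$
\mathbb Ee^{xH}\le2|\mathcal F|\big(\mathbb E\cosh(8xBW)\big)^{n'}\le2|\mathcal F|\exp\big(256x^2B^2n'\|f-f'\|^2\big).
$$
The second step uses $|W|\le2|f-f'|\le8$ and $\cosh y\le1+y^2$ on $[-1,1]$. Take $x=1/(2048B^2)$. Markov's inequality and a union bound over $f,f'$ prove (3).

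Finally, $\frac14\|f-f'\|^2\le\frac12\|f-\mathcal T^\pi f\|^2+\frac12\|f'-\mathcal T^\pi f\|^2$. Maximizing over $f'$ gives the upper bound on $\mathcal E$. Choosing $f'$ within $1/n$ of $\mathcal T^\pi f$ gives the lower bound. ∎

## B Detailed Proofs for Section 3

### B.1 Auxiliary Lemmas

Set $\beta=\frac1{400}\sqrt{L/n}$. Let $\mathrm{Rad}(u)$ be the law on $\{\pm1\}$ with mass proportional to $e^{u\Delta}$ at $\Delta$. Its mean is $\tanh u$, and its log moment generating function has second derivative at most $1$. Hence $\mathrm{KL}(\mathrm{Rad}(u)\|\mathrm{Rad}(u'))\le(u-u')^2/2$.

A *$(u,v)$-stream* is the random input sequence generated by
$$
b_t=\mathsf A_t(\Delta_1,\dots,\Delta_{t-1}),\qquad\Delta_t\sim\mathrm{Rad}(u+vb_t).
$$
Let $h_t(u,v)=\mathbb E\,b_t$. Given $p>0$, define
$$
\phi_t(v)=\mathbb E\big[\sigma\,h_t(\sigma p+vU,\ v)\big],
$$
where $\sigma$ is a uniform sign and $U$ is independent and uniform on $[-1,1]$. Call $p$ *resolved* if
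$$
4\beta\le p\le1\qquad\text{and}\qquad\frac1T\sum_{t=1}^T\big(1-\phi_t(\beta)\big)\le\frac1{40}.
$$

**Lemma 2 (Sensitivity of the actor).**

1. If the actor has regret $\rho\le1/120$, then $p=\max\{120\rho,4\beta\}$ is resolved.
2. Let $C_1=30000$. For the PSPI actor with $\eta\ge T^{-1/2}$ and $T\ge C_1^2$, the value $p=\max\{C_1/\sqrt T,4\beta\}$ is resolved.
3. Let $\theta$ be uniform on $[-p,p]$ and let $\iota$ be an independent uniform sign. For $v>0$, we have $\mathbb E[\iota\,h_t(\theta+\iota v,v)]=(v/p)\,\phi_t(v)$.
4. For all $v,v'$, we have $|\phi_t(v)-\phi_t(v')|\le2\sqrt T\,|v-v'|$.

*Proof.* In the stream defining $\phi_t(\beta)$, if $4\beta\le p\le1$, the conditional mean of $\sigma\Delta_t$ is at least $\tanh(p-2\beta)\ge p/3$.

For part 1, apply (2) with $a=\sigma$ to get $\sum_t(1-\sigma b_t)\,\sigma\Delta_t\le\rho T$. The factor $1-\sigma b_t$ is nonnegative and determined by the past. Taking expectations gives $\frac p3\sum_t(1-\phi_t(\beta))\le\rho T$.

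For part 2, $\sigma\sum_{\tau<t}\Delta_\tau$ is at least $(t-1)p/3$ plus a martingale of variance at most $T$. Suppose $t-1\ge T/400$. By Chebyshev's inequality, the sum is at least $25\sqrt T-20\sqrt T$, except with probability $1/400$. Thus $1-\phi_t(\beta)\le2/400+1-\tanh5<0.01$. The remaining rounds number at most $T/200$ and add at most $0.01$ to the average.

For part 3, the left side equals
$$
\frac1{4p}\int_{-p}^p\big[h_t(\theta+v,v)-h_t(\theta-v,v)\big]d\theta
=\frac1{4p}\Big(\int_{p-v}^{p+v}-\int_{-p-v}^{-p+v}\Big)h_t(u,v)\,du=\frac vp\,\phi_t(v).
$$

For part 4, condition on $\sigma$ and $U$. After any common history, the parameters of the two streams differ by at most $2|v-v'|$. Their KL divergence is therefore at most $2T(v-v')^2$. Pinsker's inequality and $|b_t|\le1$ finish the proof. ∎

The next lemma is a standard importance-resampling estimate; compare [15].

**Lemma 3.** Let $X_1,\dots,X_M$ be i.i.d. with law $\bigotimes_{i\le N}\mathrm{Rad}(\theta_i)$, and let $k\in\mathbb R^N$. Let $S$ be a function with $|S(X)-\langle k,X\rangle|\le\xi$ for all $X$. Let $j^*$ maximize $S(X_j)+G_j$, where the $G_j$ are independent standard Gumbel variables. Then the law of $X_{j^*}$ is within total variation distance $(e^{\|k\|_2^2}/M)^{1/2}+2\xi$ of $\bigotimes_i\mathrm{Rad}(\theta_i+k_i)$.

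*Proof.* Given the $X_j$, the index $j^*$ has probabilities proportional to $e^{S(X_j)}$. Replacing $S$ by $\langle k,\cdot\rangle$ changes this law by at most $1-e^{-2\xi}\le2\xi$, so make that replacement.

Let $\ell(X)=e^{\langle k,X\rangle}/\mathbb Ee^{\langle k,X\rangle}$ and $\bar\ell=\frac1M\sum_j\ell(X_j)$. For a set $E$, put $A=\frac1M\sum_j\ell(X_j)\mathbf 1_E(X_j)$. The two probabilities of $E$ are $\mathbb E[A/\bar\ell]$ and $\mathbb E A$. Since $0\le A\le\bar\ell$, they differ by at most $\mathbb E|1-\bar\ell|\le(\mathbb E\ell^2/M)^{1/2}$.

If $\Lambda_i$ is the log moment generating function of coordinate $i$, then $\log\mathbb E\ell^2=\sum_i[\Lambda_i(2k_i)-2\Lambda_i(k_i)]\le\|k\|_2^2$. ∎

### B.2 The Overfitting Instance

**Proposition 1.** Let the actor be generic with regret $\rho$, let $p$ be resolved, and set $\alpha=\beta/(200p)$. Suppose that $0<g\le1/3$ and $4g<\psi(\alpha^2)$. There is an instance on which, with probability at least $1/2$, both of the following hold:

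- $\mathcal E(Q^{\pi_t},\pi_t)\ge\alpha^2$ in at least $4T/5$ rounds.
- $J(\pi^\star)-J(\bar\pi)\ge g-\rho$.

If $\psi(u)=\lambda u$, the second conclusion also holds on an instance where the critic's minimizer is always unique.

*Proof.* We construct the instance and then follow the run.

**Reference sequences.** Let $c_{0,1},\dots,c_{0,T}$ be nonzero inputs witnessing genericity. Put $m=\lceil128\log(4T)\rceil$. For $l=1,\dots,m$, draw an independent copy $(\sigma_l;c_{l,1},\dots,c_{l,T})$ of the sign and stream that define $\phi_t(\beta)$. Write
$$
o_{l,t}=\mathsf A_t(c_{l,1},\dots,c_{l,t-1}),\qquad\bar o_t=\frac1m\sum_{l=1}^m\sigma_lo_{l,t}.
$$
By Hoeffding's inequality, we can fix these sequences so that
$$
|\bar o_t-\phi_t(\beta)|\le1/8\quad\text{for every }t. \tag{4}
$$
Sequence $0$ will tell the critic the round number. The others will tell it whether the actor is currently sensitive to small biases.

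**The MDP.** The states are $s_0$, an absorbing state $\bot$, two states $z_1,z_2$, states $w_l,y_l$ for $0\le l\le m$, and a set $\mathcal X$. An element $x\in\mathcal X$ consists of a sign $\iota$ and an array $(x_{t,j})\in\{\pm1\}^{T\times M}$, where $M=\lceil e^{L/4}\rceil$.

Define a law $\nu$ on $\mathcal X$ as follows. Draw $\iota$ uniformly. Independently draw a latent $\theta$ uniformly from $[-p,p]$, and then draw the array entries i.i.d. from $\mathrm{Rad}(\theta)$.

Transitions ignore the action. Both $z_1$ and $z_2$ lead to $x\sim\nu$, each $w_l$ leads to $y_l$, and all other states lead to $\bot$. The only nonzero rewards are
$$
R(s_0,a)=ga,\qquad R(x,a)=\iota a.
$$
The data always use action $+1$. They put mass $1/6$ on each of $s_0,\bot,z_1,z_2,w_0$, and mass $1/(6m)$ on each of $w_1,\dots,w_m$. Playing $+1$ at $s_0$ and $\bot$ is optimal, so Assumption 2 holds.

**The critics.** Put $\zeta=1/(n^2T)$. Let $\Gamma$ consist of the multiples of $\zeta$ in $[-1,1]$ and all numbers $\pm\frac12c_{l,\tau}o_{l,t}$. Let $E=\{z_1,z_2,w_0,\dots,w_m\}$.

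Every critic has $f(\bot,\cdot)=0$ and $f(s_0,+1)=g$, and takes an action-independent value in $\Gamma$ at each state of $E$. It is either *honest*, with $f(s_0,-1)=-g$, or *inflated*, with $f(s_0,-1)=3g$. It is also of one of two kinds.

- A *plain* critic equals $R$ on $\mathcal X$ and on every $y_l$. If it is honest, we require $f(z_1)=f(z_2)$.
- A *marked* critic has an index $(\tau,j)\in[T]\times[M]$ and satisfies
$$
f(x,a)=x_{\tau,j}(\iota+a),\qquad f(y_l,a)=c_{l,\tau}a,\qquad f(w_0)=\tfrac12c_{0,\tau}o_{0,\tau}.
$$
If it is honest, we require $\frac1m\sum_{l\ge1}\sigma_lc_{l,\tau}f(w_l)\le1/4$.

Let $\mathcal F$ contain all such critics. Then $\log|\mathcal F|\le L/4+O(\log^2(2nT))\le L$. Each $Q^\pi$ and $\mathcal T^\pi f$ becomes an honest plain critic once its values on $E$ are rounded, so Assumption 1 holds.

Draw independent standard Gumbel variables $G_{\tau,j}$. List the marked critics first, in decreasing order of
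$$
\tfrac{\beta n}3f(z_1)+G_{\tau,j},
$$
and list the plain critics after them. We bound the success probability jointly over $G$ and $\mathcal D$. Averaging then gives one fixed list with the same guarantee over $\mathcal D$.

**Step 1: the choice among marked critics.** Let $\hat\mu$ denote empirical frequencies, and let $x^1,\dots,x^N$ be the next states sampled from $z_1$. By the Chernoff and Chebyshev inequalities and (1), with probability at least $0.9$,
$$
\hat\mu\ge\mu/2\qquad\text{and}\qquad|N-n/6|\le2\sqrt n.
$$
Condition on any counts with these properties.

Let $\hat{\mathcal T}f(e)$ be the sample average of $\frac12f(s',\pi_t)$ over transitions from $e\in E$. The inflated plain critics realize every vector in $\Gamma^E$. Therefore
$$
\mathcal E(f,\pi_t)=\sum_{e\in E}\hat\mu(e)\Big[\big(f(e)-\hat{\mathcal T}f(e)\big)^2-\mathrm{dist}\big(\hat{\mathcal T}f(e),\Gamma\big)^2\Big], \tag{5}
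$$
and every summand is nonnegative.

Suppose that each earlier round $t'$ chose a marked critic with first index $t'$. Then $b_t(y_l)=o_{l,t}$. For a marked critic with index $(\tau,j)$, the sum (5) splits into three parts that can be minimized separately.

- The $z_1$ and $z_2$ terms vanish exactly when $f(z_1)$ and $f(z_2)$ are nearest points of $\Gamma$ to their targets.
- The $w_0$ term is $\frac14\hat\mu(w_0)c_{0,\tau}^2(o_{0,\tau}-o_{0,t})^2$. It vanishes exactly when $\tau=t$.
- Put $v_l=c_{l,\tau}f(w_l)\in\Gamma$ for $l\ge1$. The remaining terms sum to $\sum_{l\ge1}\hat\mu(w_l)(v_l-o_{l,t}/2)^2$, and honesty requires $\frac1m\sum_l\sigma_lv_l\le1/4$. Neither expression depends on $(\tau,j)$.

We obtain three facts. Fact (F3) uses Cauchy–Schwarz and $\hat\mu(w_l)\ge1/(12m)$.

- (F1) Some inflated marked critic has $\mathcal E=0$.
- (F2) If $\bar o_t\le1/2$, some honest marked critic has $\mathcal E=0$.
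- (F3) If $\bar o_t\ge3/4$, every honest marked critic has $\mathcal E\ge\frac1{12}\cdot\frac1{64}\ge\alpha^2$.

If $f_t$ is marked, it minimizes $\mathcal E$ among marked critics with the same values at $s_0$, and it is listed first among those minimizers. So its index is $(t,j_t)$, where
$$
j_t=\arg\max_j\Big\{\tfrac{\beta n}3[\hat u_j]+G_{t,j}\Big\},\qquad
\hat u_j=\frac1{2N}\sum_{i=1}^Nx^i_{t,j}\big(\iota^i+b_t(x^i)\big), \tag{6}
$$
and $[\,\cdot\,]$ denotes the largest nearest point of $\Gamma$. This holds whether $f_t$ is honest or inflated.

Define the *nominal run* by applying (6) in every round and feeding the slope $x_{t,j_t}$ to the actor at each $x\in\mathcal X$. It depends only on $G$ and $x^1,\dots,x^N$.

**Step 2: the nominal run overfits.** Put $\beta_N=\beta n/(6N)$. Then $|\beta_N-\beta|\le24\beta/\sqrt n$, so $\beta_N\ge\beta/2$. By Lemma 2(4) and (1),
$$
|\phi_t(\beta_N)-\phi_t(\beta)|\le48\beta\sqrt{T/n}\le1/8. \tag{7}
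$$

Condition on all $(\theta^i,\iota^i)$ and on the previously selected entries. The $M$ vectors $(x^i_{t,j})_{i\le N}$ are then i.i.d. with law $\bigotimes_i\mathrm{Rad}(\theta^i)$. Apply Lemma 3 to (6), with
$$
k_i=\beta_N\big(\iota^i+b_t(x^i)\big),\qquad\xi=n\zeta.
$$
Here $\|k\|_2^2\le4\beta_N^2N\le L/8$, so the error in one round is at most $e^{-L/16}+2/(nT)$.

Coupling round by round, the nominal run is within total variation distance $Te^{-L/16}+2/n\le0.1$ of a process in which sample $i$ receives a $(\theta^i+\iota^i\beta_N,\ \beta_N)$-stream. In that process the samples are i.i.d., because $k_i$ depends only on sample $i$'s own history. By Lemma 2(3), the mean of $\iota^ib_t(x^i)$ is $(\beta_N/p)\,\phi_t(\beta_N)$.

The next states sampled from $z_2$ are independent of the nominal indices. For these states $\iota\,b_t(x)$ has mean zero, since $b_t(x)$ does not depend on $\iota$.

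By Hoeffding's inequality and (1), all $2T$ sample averages are within $\beta/32$ of these means, except with probability $0.1$. The events on the counts, the coupling and the averages hold together with probability at least $0.7$. Assume that they do.

Suppose $\bar o_t>1/2$. Then (4) and (7) give $\phi_t(\beta_N)\ge1/4$. Every plain critic therefore satisfies
$$
\hat{\mathcal T}f(z_1)-\hat{\mathcal T}f(z_2)\ge\frac12\Big(\frac\beta{8p}-\frac\beta{16}\Big)\ge6\alpha .
$$
An honest plain critic has $f(z_1)=f(z_2)$, so (5) gives a fourth fact.

- (F4) If $\bar o_t>1/2$, every honest plain critic has $\mathcal E\ge\frac1{24}(6\alpha)^2-\zeta^2\ge\alpha^2$.

**Step 3: the actual run is the nominal run.** By induction on $t$, it suffices to show that no plain critic is selected.

An inflated plain critic loses to the critic in (F1). If $\bar o_t\le1/2$, an honest plain critic loses to the critic in (F2). If $\bar o_t>1/2$, an honest plain critic pays a penalty of at least $\psi(\alpha^2)>4g$, by (F4). Inflation raises the initial value by at most $4g$, so it loses to the critic in (F1). This completes the induction.

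**Step 4: suboptimality.** Since $p$ is resolved, Markov's inequality gives $\phi_t(\beta)\ge7/8$ in at least $4T/5$ rounds. In those rounds $\bar o_t\ge3/4$. By (F3) and (F4), every honest critic then has $\mathcal E\ge\alpha^2$. This includes $Q^{\pi_t}$, which equals the honest plain critic $R$ because $\mathbb E_\nu[\iota b_t(x)]=0$.

In those rounds $f_t$ is therefore inflated, and its slope at $s_0$ is $-g$. Honest critics have slope $g$ at $s_0$. Applying (2) there with $a=-1$ gives
$$
\sum_t\big(1+b_t(s_0)\big)\le\frac{\rho T}g+2\sum_{t:\,f_t\text{ honest}}\big(1+b_t(s_0)\big)\le\frac{\rho T}g+\frac{4T}5 .
$$
Hence $J(\pi^\star)-J(\bar\pi)=\frac gT\sum_t(1-b_t(s_0))\ge g-\rho$.

**Step 5: removing ties.** Let $\psi(u)=\lambda u$. The rule that prefers smaller $\mathcal E$ was used only between critics with equal values at $s_0$, where the objective now enforces it. So the argument also applies when ties are broken by list position alone.

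Add $\delta i$ to both values at $s_0$ of the $i$-th critic. This changes no slope and no backup. Every critic matched $R(s_0,+1)$ exactly, so $\mathcal E$ changes by at most $\delta^2|\mathcal F|^2$, while the initial value changes by $\delta i$.

There are finitely many datasets and histories. For small enough $\delta>0$, the new minimizer is therefore always unique, and it is the first-listed minimizer of the old objective. Assumption 1 still holds because $\zeta<1/n$. ∎

### B.3 Proof of Theorem 1

We need one more instance, for weak penalties.

**Lemma 4.** If $0<g\le1$ and $\psi(4g^2)\le g$, then $\mathrm{Sub}\ge g/4-\rho/6$. For PSPI, $\mathrm{Sub}\ge g/4$. Both bounds hold for any tie-breaking.

*Proof.* Let $s_0$ lead to $\bot$, with $R(s_0,a)=ga$ and zero reward at $\bot$. Let $\mu$ be uniform on $(s_0,+1)$ and $(\bot,+1)$, and let $\mathcal F=\{R,-R\}$. Write $b_t=b_t(s_0)$.

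The objective of $R$ is $gb_t$, and that of $-R$ is at most $-gb_t+g$. So $-R$ is selected whenever $b_t>1/2$. Let $q$ be the fraction of rounds with $b_t\le1/2$. The suboptimality is at least $gq/2$. Inequality (2) with $a=-1$ gives $\frac32g(1-2q)\le\rho$, which proves the first bound.

For PSPI, the cumulative slope starts at zero and moves in steps of $\pm g$. A step that takes $b_t$ above $1/2$ is reversed at once. Hence $q\ge1/2$. ∎

*Proof of Theorem 1.* Taking $c\le1/120$, we may assume $\rho\le1/120$. Choose $p$ as in Lemma 2(1), so that
$$
\alpha=\frac\beta{200p}\asymp\min\Big\{1,\frac1\rho\sqrt{\frac Ln}\Big\}.
$$
If $\psi(\alpha^2)\le\alpha/2$, apply Lemma 4 with $g=\alpha/2$. Otherwise apply Proposition 1 with $g=\alpha/8$, noting that suboptimality is always nonnegative. In both cases $\mathrm{Sub}\ge\alpha/16-\rho$. ∎

## C Detailed Proofs for Section 4

### C.1 Optimization and Pessimism Errors

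**Lemma 5.** For any tie-breaking, PSPI satisfies $\mathrm{Sub}\gtrsim\min\{1,\frac1{\eta T}+\eta+\frac1\lambda\}$.

*Proof.* Lemma 4 with $g=\min\{1,1/(4\lambda)\}$ gives the term $1/\lambda$.

For the term $1/(\eta T)$, use the same MDP with $\mathcal F=\{R\}$ and $g=\min\{1,1/(\eta T)\}$. Then $b_t(s_0)\le\tanh1$ in every round, and the suboptimality is at least $g/5$.

For the term $\eta$, put $\kappa=\frac14\tanh(\eta/4)\asymp\min\{1,\eta\}$ and $\zeta=1/(nT)$. We may assume $\kappa\ge64\max\{1/\lambda,\zeta\}$. Otherwise $\kappa\lesssim1/\lambda$ or $\eta T\le1$, and the preceding bounds suffice.

Use the chain $s_0\to s_1\to\bot$, with $R(s_i,a)=-(1-a)g$ and $g=\kappa/24$. Let $\mu$ be uniform on the three states, with action $+1$. The critics vanish at $\bot$ and have the form
$$
f(s_0,a)=v+(1-a)d_0,\qquad f(s_1,a)=(1-a)d_1 .
$$
Here $v$ is a multiple of $\zeta$ in $[-1,1]$, and $d=(d_0,d_1)$ is one of
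$$
d^R=(-g,-g),\qquad e=(\tfrac14,-\tfrac12),\qquad-e,\qquad d^I=\tfrac12e-(\tfrac\kappa8,0).
$$
The critics with $d=d^R$ ensure Assumption 1, and Assumption 2 is immediate.

Let $S=(S_0,S_1)$ be the sum of the previously selected vectors $d$, and define
$$
V(d)=(1+\tanh\eta S_0)\,d_0+\tfrac12(1+\tanh\eta S_1)\,d_1 .
$$
The second summand is the backup at $(s_0,+1)$. Call it $u$, and let $\zeta'\le\zeta$ be its distance to the grid. The critic's objective is
$$
V(d)+(v-u)+\lambda\hat\mu(s_0,+1)\big[(v-u)^2-\zeta'^2\big].
$$
With probability at least $1/2$, we have $\hat\mu(s_0,+1)\ge1/4$. Since $(v-u)^2-\zeta'^2\ge(|v-u|-\zeta')^2$, the minimum over $v$ then lies in $[V(d)-\zeta-1/\lambda,\ V(d)+\zeta]$. Any $d$ that minimizes $V$ with margin $\kappa/16$ is therefore selected.

At $S=0$ we have $V(d^I)=-\kappa/8$, $V(d^R)=-\kappa/16$ and $V(\pm e)=0$. So $d^I$ is selected first.

At $S=d^I$ we have $V(e)\ge\kappa$, and at $S=d^I-e$ we have $V(e)\le-\kappa$. In both cases,
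$$
V(d^I)\ge-\tfrac12|V(e)|-\tfrac\kappa4,\qquad V(d^R)\ge-\tfrac\kappa8 .
$$
The critic thus alternates between $-e$ and $e$ from round two onward.

In every round, one of $S_0,S_1$ is nonnegative. The suboptimality of that round is $-V(d^R)\ge g/2$. Hence $\mathrm{Sub}\gtrsim\kappa$. ∎

### C.2 Proof of Theorem 2

Put $\rho=\frac1{\eta T}+2\eta$ and $B=\min\{\sqrt T,\eta T\}$.

**Lower bound.** By Lemma 5, we may assume that $\rho$ is below a small absolute constant, and then $\rho\lesssim\mathrm{Sub}$. Since $\rho\ge T^{-1/2}$, we also have $T\ge C_1^2$.

There is a resolved $p\asymp\max\{1/B,\beta\}$. If $\eta\le T^{-1/2}$, this follows from Lemma 2(1), because $1/B\le\rho\le3/B$. Otherwise it follows from Lemma 2(2). Thus $\alpha^2\asymp\min\{1,B^2L/n\}$.

Apply the tie-free form of Proposition 1 with $g=\min\{1/3,\lambda\alpha^2/5\}$. It gives $g\le2\,\mathrm{Sub}+\rho\lesssim\mathrm{Sub}$. If $B^2L/n\le1$, this supplies the overfitting term. If $B^2L/n>1$, it combines with Lemma 5 to give $\mathrm{Sub}\gtrsim\min\{1,\lambda+1/\lambda\}=1$.

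**Upper bound.** Suboptimality is at most $4$, so we may assume $\eta T\ge1$. The iterates lie in the class of Lemma 1(a), and in that of Lemma 1(b) with $u_0=0$ and radius $\eta T$. The better of the two gives $\varepsilon\asymp B^2L/n$.

Let $e_t=\|f_t-\mathcal T^{\pi_t}f_t\|_{2,\mu}$. Compare $f_t$ with a critic within $1/n$ of $Q^{\pi_t}$, whose Bellman residual is at most $2/n$. Lemma 1 and the optimality of $f_t$ give
$$
f_t(s_0,\pi_t)+\tfrac\lambda2e_t^2\le J(\pi_t)+\tfrac1n+O(\lambda\varepsilon).
$$
The flow equation for $d_{\pi^\star}$ gives
$$
J(\pi^\star)-f_t(s_0,\pi_t)=2\,\mathbb E_{d_{\pi^\star}}\big[f_t(s,\pi^\star)-f_t(s,\pi_t)\big]+2\,\mathbb E_{d_{\pi^\star}}\big[\mathcal T^{\pi_t}f_t-f_t\big].
$$
By (2), the first term averages over $t$ to at most $2\rho$. By Assumption 2, the second is at most $2\sqrt3\,e_t\le\frac\lambda2e_t^2+\frac6\lambda$. Adding the two displays and averaging,
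$$
J(\pi^\star)-J(\bar\pi)\le2\rho+\frac6\lambda+O(\lambda\varepsilon)+\frac1n. \tag{8}
$$
The failure event adds $O(1/n)$ in expectation. These $1/n$ terms are absorbed because $1/\lambda+\lambda L/n\ge2\sqrt{L/n}$. ∎

### C.3 Proof of Corollary 4

Condition on the earlier folds. During the next $K$ rounds, the policies lie in the class of Lemma 1(b) with radius $\eta K=1$, and the offset $u_0$ is independent of the current fold. A union bound over the folds gives (8) with $\varepsilon\asymp KL/n$ and $\rho=3/K$, except with probability $Ke^{-L}\le1/n$. Therefore
$$
\mathrm{Sub}\lesssim\frac1K+\frac{K^2L}n\lesssim(L/n)^{1/3}.\qquad∎
$$
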